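\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}_\sigma}
\newcommand{\clip}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}

\title{A Short Proof of Privacy and Convergence for\\ Federated Learning with Laplacian Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private federated learning with Laplacian smoothing (DP-Fed-LS) adds Gaussian noise to the sum of the client updates and then smooths the result. Liang, Wang, Gu, Osher and Yao showed that it is private and that its error, for strongly convex, convex and non-convex losses, depends on an effective dimension in place of the ambient one. We give a short proof of their main theorem. The privacy hypothesis forces the fraction of active clients below $1/3$. In that range a single second moment, bounded by one use of the triangle inequality, controls client drift, gradient noise and sampling error together. The three rates then follow from one scalar recursion, with explicit constants and no separate drift term. Privacy follows from Taylor's formula and H\"older's inequality, without any theorem on amplification by subsampling.
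\end{abstract}

\section{Introduction}

In federated learning \cite{mcmahan17}, a server trains a model from updates that clients compute on their own data. To protect each client in the sense of differential privacy (DP), the updates are clipped and their sum is perturbed \cite{geyer17,mcmahan18}. The resulting loss of accuracy grows with the dimension of the model. Liang et al.\ \cite{liang20} reduce this loss by applying Laplacian smoothing \cite{osher18} to the noisy sum. Their main result, \cite[Theorem~3]{liang20}, gives an $(\varepsilon,\delta)$-DP guarantee and three error bounds for this algorithm on heterogeneous clients.

The original proof builds on two substantial arguments: the general amplification theorem of Wang, Balle and Kasiviswanathan \cite{wbk19}, and the analysis of federated averaging (FedAvg) by Karimireddy et al.\ \cite{scaffold}. We replace each by one elementary lemma. Our contributions, compared with the original in Table~\ref{tab}, are the following.
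\begin{itemize}
\item \emph{A direct privacy bound} (Lemma~\ref{lem:rdp}). We expand the likelihood ratio to second order and bound the whole remainder by one Gaussian moment. This works at every real R\'enyi order $\alpha\ge2$ and lowers the constant $3.5$ of \cite{liang20} to $3$.
\item \emph{One estimate per round} (Lemma~\ref{lem:round}). If $M^2$ is the second moment of a client's normalized update and $S$ clients are active, then both the drift and the variance of the aggregate are controlled by $M^2/S$. It is therefore enough to bound $M$.
\item \emph{One recursion for all three rates} (Theorem~\ref{thm:main}). The parameters, the upper limit on the step size and the leading terms are those of \cite{liang20}. The initial errors are no larger, and the remaining lower-order term disappears.
\end{itemize}
Besides textbook facts, we use only the composition and conversion rules of R\'enyi DP. The statement in \cite{liang20} leaves some conventions to its proof, notably that clipping is inactive. Remarks~\ref{rem:compare}--\ref{rem:sc} make these explicit.

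\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{p{2.3cm}p{6.9cm}p{5.3cm}}
\toprule
Step & Liang et al.\ \cite{liang20} & This paper\\
\midrule
Privacy & Amplification theorem of \cite{wbk19}, a series bound, and an inequality checked numerically & Taylor's formula and H\"older's inequality\\
Client drift & A recursion over local steps, unrolled & Triangle inequality for $M$\\
Variance & Separate bounds for gradient noise, drift and sampling; finite-population formula & At most $M^2/S$\\
Step size & Three arguments, each balancing three terms & One recursion, balancing two terms\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Works}

\textit{Subsampled Gaussian Mechanisms.} Abadi et al.\ \cite{abadi16} bound the privacy loss by expanding moments of the likelihood ratio, and Mironov \cite{mironov17} formulates such bounds as R\'enyi DP. Bun et al.\ \cite{bun18} and Wang et al.\ \cite{wbk19} treat sampling without replacement. We take from them the reduction to three distributions by coupling and convexity, and the separation of the quadratic term. The bound of \cite{wbk19} used in \cite{liang20} is a binomial sum, valid at integer orders. Birrell et al.\ \cite{birrell24} treat real orders by a Taylor expansion in the sampling ratio. They obtain a sharper quadratic coefficient than we need, with remainder bounds designed for numerical evaluation. Our shortcut lies in the treatment of the remainder.

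\textit{Analysis of Federated Averaging.} Karimireddy et al.\ \cite{scaffold} analyze separate local and global step sizes and use $\eta_g\ge\sqrt S$ to absorb the part of the drift caused by gradient noise. Inequality \eqref{eq:three} below is their perturbed strong convexity lemma, which we reprove. Malinovsky et al.\ \cite{malinovsky22} also view a round with small local steps as an approximate mini-batch step. Bounding the drift in terms of itself, without unrolling, is a familiar device; see for example \cite{mishchenko20,li23}. So is letting inactive clients run virtually. The recent non-convex analysis of Wang et al.\ \cite{wang26}, under weaker assumptions and without privacy, does this and bounds drift and sampling error in separate lemmas. Our observation is that the hypotheses of \cite{liang20} allow these estimates to be merged at no cost in the rate. The weighted telescoping and step-size choices at the end are standard \cite{stich19,ghadimi13}.

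\textit{Laplacian Smoothing and Clipping.} Osher et al.\ \cite{osher18} propose Laplacian smoothing of gradients, and Wang et al.\ \cite{dplssgd} apply it to private SGD. The adapted norms and the trace formulas for the noise come from these works and \cite{liang20}. The bias that active clipping causes is studied in \cite{chen20,koloskova23}.

\section{Differentially Private Federated Learning with Laplacian Smoothing}

The objective is $f=\frac1N\sum_{j=1}^Nf_j$ on $\mathbb R^d$, where $f_j$ belongs to client $j$. Let $w^*$ be a minimizer and $w^0$ a starting point that is not one. Write $\mathrm{clip}(v,\clip)=v/\max(1,\|v\|/\clip)$, with $\|\cdot\|$ the Euclidean norm.

In round $t=0,\dots,T-1$, DP-Fed-LS draws a uniformly random set $\cS_t$ of $S=\tau N$ clients. Each of them starts from $w_j^{t,0}=w^t$ and takes $K$ steps with mini-batch gradients $g_j$, after which the server updates the model:
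\begin{align}
w_j^{t,i+1}&=w^t+\mathrm{clip}\big(w_j^{t,i}-\eta_lg_j(w_j^{t,i})-w^t,\ \clip\big),&\Delta_j^t&=w_j^{t,K}-w^t,\label{eq:local}\\
w^{t+1}&=w^t+\frac{\eta_g}{S}\A^{-1}\Big(\sum_{j\in\cS_t}\Delta_j^t+\mathbf n^t\Big),&\mathbf n^t&\sim\mathcal N(0,\nu^2\mathbf I).\label{eq:server}
\end{align}
All client sets, mini-batches and noise vectors are drawn independently. The output is a convex combination $\bar w^T=\sum_{t=0}^Ta_tw^t$.

Here $\A=\mathbf I+\sigma\mathbf L$, where $\sigma\ge0$ and $\mathbf L$ is the Laplacian of the cycle on $d$ vertices. The eigenvalues of $\A^{-1}$ are $\Lambda_i=(1+2\sigma(1-\cos(2\pi i/d)))^{-1}\le1$. Put
\[
d_\sigma=\sum_i\Lambda_i,\qquad\tilde d_\sigma=\sum_i\Lambda_i^2,\qquad\kappa=1/\min_i\Lambda_i\le1+4\sigma.
\]
We write $\|v\|_{\A}^2=\langle v,\A v\rangle$ and $\langle v,v'\rangle_*=\langle v,\A^{-1}v'\rangle$, so that $\|\cdot\|_*=\|\cdot\|_{\A^{-1}}$. The following comparisons are used without further mention:
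\[
\|\A^{-1}v\|\le\|v\|_*\le\|v\|\le\sqrt\kappa\,\|v\|_*,\qquad\|v\|_{\A}^2\le\kappa\|v\|^2.
\]

\section{Differential Privacy Bounds}

Two datasets are adjacent if one arises from the other by replacing the data of one client. The parameters of the algorithm are public and fixed in advance.

\begin{definition}[\cite{dwork14,mironov17}]
A mechanism $\cM$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\cM(D)\in O]\le e^\varepsilon\,\mathbb P[\cM(D')\in O]+\delta$ for all adjacent $D,D'$ and all events $O$. For $\alpha>1$, it is $(\alpha,\rho)$-RDP if the densities $P,Q$ of $\cM(D),\cM(D')$ satisfy $\int P^\alpha Q^{1-\alpha}\le e^{(\alpha-1)\rho}$ for all adjacent $D,D'$.
\end{definition}

Both properties are preserved by post-processing.

\begin{lemma}[{Composition and conversion \cite[Propositions 1 and 3]{mironov17}}]\label{lem:mironov}
An adaptive composition of $T$ mechanisms, each $(\alpha,\rho)$-RDP, is $(\alpha,T\rho)$-RDP. An $(\alpha,\rho)$-RDP mechanism is $(\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP for every $\delta\in(0,1)$.
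\end{lemma}

\begin{lemma}[RDP of one round]\label{lem:rdp}
Let $\alpha\ge2$ be real, put $u=4\clip^2/\nu^2$, and suppose that
\begin{equation}\label{eq:cond}
u\le\frac32,\qquad\alpha\tau\,e^{3(\alpha-1)u/2}\le\frac{u}{1+u}.
\end{equation}
Then, for each fixed $w^t$, the noisy sum in \eqref{eq:server} is $(\alpha,3\alpha\tau^2u)$-RDP.
\end{lemma}

\begin{theorem}[Privacy guarantee]\label{thm:dp}
Let $0<\varepsilon\le\log(1/\delta)$, $\lambda\in(0,1)$ and $\alpha=1+\frac{\log(1/\delta)}{(1-\lambda)\varepsilon}$. If \eqref{eq:cond} holds and
\begin{equation}\label{eq:nu}
\nu^2\ge\frac{14\,\alpha\tau^2T\clip^2}{\lambda\varepsilon},
\end{equation}
then DP-Fed-LS is $(\varepsilon,\delta)$-DP, whatever the losses are.
\end{theorem}

Conditions \eqref{eq:cond} and \eqref{eq:nu} are exactly those of \cite[Theorem~1]{liang20}, rearranged. Since $\alpha>2$, they imply
\begin{equation}\label{eq:tau}
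\tau\le\frac{u}{\alpha(1+u)}\le\frac3{10}<\frac13.
\end{equation}
Lemma~\ref{lem:rdp} and Theorem~\ref{thm:dp} are proved in Appendix~\ref{app:dp}.

\section{Convergence with Differential Privacy Guarantee}

The assumptions are numbered as in \cite{liang20}. Each is imposed for all $j$ and all $v,w$.

\begin{assumption}\label{a:bgd}
$\frac1N\sum_j\|\nabla f_j(w)\|^2\le G^2+B^2\|\nabla f(w)\|^2$, where $G\ge0$ and $B\ge1$.
\end{assumption}
\begin{assumption}\label{a:smooth}
$\|\nabla f_j(v)-\nabla f_j(w)\|\le\beta\|v-w\|$.
\end{assumption}
\begin{assumption}\label{a:sc}
$f_j(v)\ge f_j(w)+\langle\nabla f_j(w),v-w\rangle+\frac\mu2\|v-w\|^2$, where $\mu>0$.
\end{assumption}
\begin{assumption}\label{a:cvx}
The inequality of Assumption~\ref{a:sc} holds with $\mu=0$.
\end{assumption}
\begin{assumption}\label{a:var}
$\E g_j(w)=\nabla f_j(w)$ and $\E\|g_j(w)-\nabla f_j(w)\|_*^2\le\varsigma_j^2(\sigma)$. Put $\varsigma^2(\sigma)=\frac1N\sum_j\varsigma_j^2(\sigma)$.
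\end{assumption}
\begin{assumption}\label{a:lip}
The losses are $L$-Lipschitz on every mini-batch: $\|g_j(w)\|\le L$.
\end{assumption}

Let $\mu_\sigma=\mu/\kappa$, $D_\sigma=\|w^0-w^*\|_{\A}^2$, $F_0=f(w^0)-f(w^*)$, and
\[
V=\frac{\varsigma^2(\sigma)}K+(1-\tau)G^2,\qquad C_0=\frac{14}\lambda\Big(1+\frac1{1-\lambda}\Big),\qquad\gamma_0=\frac1{8\kappa\beta(1+B^2)}.
\]

\begin{theorem}[{Convergence guarantees; \cite[Theorem~3]{liang20} with explicit constants}]\label{thm:main}
Suppose that the hypotheses of Theorem~\ref{thm:dp} hold, with equality in \eqref{eq:nu}, and that
\[
\clip=\eta_lKL,\qquad\eta_g\ge\sqrt S,\qquad T=\frac{\varepsilon^2N^2}{C_0L^2S\log(1/\delta)}.
\]
Then DP-Fed-LS is $(\varepsilon,\delta)$-DP. Under Assumptions~\ref{a:bgd}, \ref{a:smooth}, \ref{a:var} and \ref{a:lip}, the following bounds hold for a suitable constant step size $\eta_l$ and suitable weights $a_t$.
\begin{itemize}
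\item \textbf{Strongly convex.} Under Assumption~\ref{a:sc}, with $\ell=\log\big(e+\frac{\mu_\sigma^2D_\sigma ST}{8(V+d_\sigma)}\big)$,
\[
\E f(\bar w^T)-f(w^*)\le\frac{12\,\ell\,C_0(V+d_\sigma)L^2\log(1/\delta)}{\mu_\sigma\varepsilon^2N^2}+D_\sigma\Big(\frac1{\gamma_0T}+\frac{\mu_\sigma}2\Big)e^{-\mu_\sigma\gamma_0T/2}.
\]
\item \textbf{General convex.} Under Assumption~\ref{a:cvx},
\[
\E f(\bar w^T)-f(w^*)\le\frac{3\sqrt{C_0(V+d_\sigma)D_\sigma L^2\log(1/\delta)}}{\varepsilon N}+\frac{D_\sigma}{\gamma_0T}.
\]
\item \textbf{Non-convex.} With all the weight on one uniformly random index in $\{0,\dots,T\}$,
\[
\E\|\nabla f(\bar w^T)\|_{\A^{-1}}^2\le\frac{6\sqrt{C_0(V+\tilde d_\sigma)F_0\beta L^2\log(1/\delta)}}{\varepsilon N}+\frac{3F_0}{\gamma_0T}.
\]
\end{itemize}
If clipping is omitted from \eqref{eq:local}, the three error bounds hold without Assumption~\ref{a:lip}.
\end{theorem}

The proof, including the choice of $\eta_l$ and $a_t$, is in Appendix~\ref{app:main}. As in \cite{liang20}, we treat $T$ as a positive integer; rounding it down costs at most a factor $2$ in the leading terms.

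\begin{remark}[Comparison with the original statement]\label{rem:compare}
The first term in each bound is the $\tilde{\mathcal O}$ or $\mathcal O$ rate of \cite[Theorem~3]{liang20}. The second is the initial error, which is of lower order as $T\to\infty$ and is suppressed there. It is at most the initial error displayed in \cite[Theorems~4--6]{liang20}, under the conditions of those theorems. They also contain a drift term of order $T^{-2}$ or $T^{-2/3}$, which is absent here.

Equality in \eqref{eq:nu}, unbiased gradients, and convexity in the second case are all used in the original proof. In the non-convex case, that proof bounds the average of $\E\|\nabla f(w^t)\|_*^2$ over $t$, which is the quantity bounded above.
\end{remark}

\begin{remark}[Clipping]\label{rem:clip}
In \cite{liang20} the Lipschitz condition is written for $f_j$, and the convergence proof analyzes the unclipped recursion. The last sentence of Theorem~\ref{thm:main} covers that recursion. For the clipped one, a bound on $\nabla f_j$ alone does not suffice, because of clipping bias \cite{chen20,koloskova23}. Take $d=K=L=1$, $\sigma=0$, $f_j(w)=\sqrt{1+w^2}$ and $g_j=f_j'+2\zeta$, where $\zeta$ is a uniform random sign. Then $\Delta_j^t=-\eta_l\zeta$, so $\E\bar w^T=w^0$ and, by Jensen's inequality, $\E f(\bar w^T)\ge f(w^0)$ for every step size and every $N$. This is why Assumption~\ref{a:lip} refers to mini-batches.
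\end{remark}

\begin{remark}[Strong convexity]\label{rem:sc}
No function is both strongly convex and Lipschitz on all of $\mathbb R^d$. Here as in \cite{liang20}, the content of the first bound therefore lies in the unclipped recursion. To have it together with privacy, let the server project $w^{t+1}$, in the norm $\|\cdot\|_{\A}$, onto a fixed compact convex set containing $w^0$ and $w^*$. Assumption~\ref{a:lip} is then needed only within distance $\clip$ of that set. The proof is unchanged, since the projection is post-processing and does not increase $\|w^{t+1}-w^*\|_{\A}$.
\end{remark}

\section{Conclusion}

The main theorem of \cite{liang20} follows from two moment estimates, one for a likelihood ratio and one for a client's update. The second is short because the theorem's own hypotheses give $\tau<1/3$ and $\eta_g\ge\sqrt S$. We have not addressed results of \cite{liang20} outside those hypotheses, such as Poisson subsampling or nearly full participation.

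\appendix

\section{Proofs of Lemma~\ref{lem:rdp} and Theorem~\ref{thm:dp}}\label{app:dp}

\begin{proof}[Proof of Lemma~\ref{lem:rdp}]
\emph{Reduction to three Gaussians.} Suppose that the datasets differ at client $1$. To generate $\cS_t$, draw $S$ of the other clients uniformly, mark one of them uniformly, and with probability $\tau$ replace the marked client by client $1$. Condition on the drawn clients, the mark and all mini-batches. Let $p_a$ be the density of $\mathcal N(a,\mathbf I)$. The two noisy sums, divided by $\nu$, then have densities
\[
P=(1-\tau)p_c+\tau p_a,\qquad Q=(1-\tau)p_c+\tau p_b.
\]
The three underlying sums differ in a single summand, of norm at most $\clip$, so the pairwise squared distances of $a,b,c$ are at most $u$. Since $(p,q)\mapsto p^\alpha q^{1-\alpha}$ is jointly convex, it suffices to bound $\int P^\alpha Q^{1-\alpha}=\E_Q(1+X)^\alpha$, where
\[
X=\tau(p_a-p_b)/Q,\qquad\E_QX=0.
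\]

\emph{Two moments.} With $X_+=\max(X,0)$, we claim that for every real $k\ge1$
\begin{equation}\label{eq:moments}
\E_QX_+^k\le\tau^ke^{k(k-1)u/2},\qquad\E_QX^2\le\tau^2ue^u.
\end{equation}
By convexity, $Q^{1-k}\le(1-\tau)p_c^{1-k}+\tau p_b^{1-k}$. We may thus replace $Q$ by $p_b$ or $p_c$ in both integrals, and move the origin to the mean of that Gaussian. Then $\|a\|^2,\|b\|^2,\|a-b\|^2\le u$. The first claim follows from $(p_a-p_b)_+\le p_a$ and $\int p_a^kp_0^{1-k}=e^{k(k-1)\|a\|^2/2}$. For the second, the number $z=(\|a\|^2+\|b\|^2-u)/2$ is at most each of $\langle a,b\rangle$, $\|a\|^2$ and $\|b\|^2$. Hence, by the mean value theorem,
\[
\int\frac{(p_a-p_b)^2}{p_0}=e^{\|a\|^2}+e^{\|b\|^2}-2e^{\langle a,b\rangle}\le(e^{\|a\|^2}-e^z)+(e^{\|b\|^2}-e^z)\le ue^u.
\]

\emph{Expansion.} Let $k=\max(\alpha,3)$. Taylor's formula, whose cubic remainder is nonpositive for $x\le0$, gives
\[
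(1+x)^\alpha\le1+\alpha x+\binom\alpha2\Big(x^2+\frac{\alpha-2}3\,x_+^3(1+x_+)^{k-3}\Big)\qquad(x>-1).
\]
By \eqref{eq:moments}, $\|X_+\|_{L^k(Q)}\le y:=\tau e^{(k-1)u/2}$. The inequalities of H\"older and Minkowski now yield
\[
\E_Q(1+X)^\alpha\le1+\binom\alpha2\big(\tau^2ue^u+Y\big),\qquad Y=\frac{\alpha-2}3\,y^3(1+y)^{k-3}.
\]
If $\alpha\ge3$, then \eqref{eq:cond} gives $\alpha y^3\le\tau^2u$ and $\alpha y\le1$, so $Y\le\frac e3\tau^2u$. If $2\le\alpha<3$, it gives $\alpha y^3\le e^{3u/2}\tau^2u$, and $\frac{\alpha-2}{3\alpha}\le\frac19$, so $Y\le\frac19e^{9/4}\tau^2u$. In both cases $Y\le\frac32\tau^2u$. Since $e^u\le e^{3/2}<\frac92$,
\[
\E_Q(1+X)^\alpha\le1+3\alpha(\alpha-1)\tau^2u\le e^{(\alpha-1)\cdot3\alpha\tau^2u}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
By Lemmas~\ref{lem:mironov} and \ref{lem:rdp}, the $T$ noisy sums are jointly $(\alpha,3\alpha\tau^2uT)$-RDP, and $3\alpha\tau^2uT\le\frac67\lambda\varepsilon$ by \eqref{eq:nu}. Conversion to DP adds $\log(1/\delta)/(\alpha-1)=(1-\lambda)\varepsilon$, for a total of at most $\varepsilon$. The output is obtained from these sums by post-processing.
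\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Privacy is Theorem~\ref{thm:dp}. Under Assumption~\ref{a:lip}, a client moves at most $\eta_lKL=\clip$ in $K$ steps, so clipping never acts. It remains to analyze the unclipped recursion, and we do not use Assumption~\ref{a:lip} again. Let $\gamma=\eta_l\eta_gK$ be the effective step size. We always take $\gamma\le\gamma_0$.

\subsection{One round}

Condition on $w=w^t$ and drop the index $t$. Let all $N$ clients perform their local steps, independently of $\cS$, and put
\[
h_j^i=\frac1K\sum_{k=0}^{i-1}g_j(w_j^k),\qquad h=\frac1S\sum_{j\in\cS}h_j^K,\qquad R^2=\max_{0\le i\le K}\frac1N\sum_{j=1}^N\E\|w_j^i-w\|^2.
\]
Then \eqref{eq:local} and \eqref{eq:server} become
\begin{equation}\label{eq:step}
w_j^i=w-\frac\gamma{\eta_g}h_j^i,\qquad w^+:=w^{t+1}=w-\gamma\A^{-1}(h+\xi).
\end{equation}
Here $\xi=-L\mathbf n/(\clip S)$ is a centered isotropic Gaussian vector independent of $h$. Since $\alpha\varepsilon\le(1+\frac1{1-\lambda})\log(1/\delta)$, its variance per coordinate is
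\[
\frac{14\alpha TL^2}{\lambda\varepsilon N^2}\le\frac{C_0L^2\log(1/\delta)}{\varepsilon^2N^2}\,T=\frac1S.
\]
Taking traces gives $\E\|\xi\|_*^2\le d_\sigma/S$ and $\E\|\A^{-1}\xi\|^2\le\tilde d_\sigma/S$. By unbiasedness and smoothness,
\begin{equation}\label{eq:mean}
\E h=\frac1{NK}\sum_{j=1}^N\sum_{i=0}^{K-1}\E\nabla f_j(w_j^i),\qquad\|\E h-\nabla f(w)\|\le\beta R.
\end{equation}

\begin{lemma}[Second moment and drift]\label{lem:round}
$\displaystyle\E\|h\|_*^2+\frac{2\beta R^2}\gamma\le\frac{\|\nabla f(w)\|_*^2}{4\beta\gamma}+\frac{2V}S$.
\end{lemma}

\begin{proof}
Give a family $(z_j)$ of random vectors the norm $(\frac1N\sum_j\E\|z_j\|_*^2)^{1/2}$. Let $M$ be the largest norm of the families $(h_j^i)_j$, $0\le i\le K$. It is finite by Assumptions~\ref{a:smooth} and \ref{a:var}. From \eqref{eq:step} and $\eta_g^2\ge S$ we get $R^2\le\kappa\gamma^2M^2/S$. As $\kappa\beta\gamma\le1/16$,
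\begin{equation}\label{eq:drift}
\beta^2R^2\le\frac{M^2}{256\,S},\qquad\frac{\beta R^2}\gamma\le\frac{M^2}{16\,S}.
\end{equation}
To bound $M$, write
\[
h_j^i=\frac iK\nabla f_j(w)+\frac1K\sum_{k<i}\big(g_j(w_j^k)-\nabla f_j(w_j^k)\big)+\frac1K\sum_{k<i}\big(\nabla f_j(w_j^k)-\nabla f_j(w)\big).
\]
The first term is deterministic and the second is a sum of martingale differences. By orthogonality, their sum has squared norm at most $W:=G^2+B^2\|\nabla f(w)\|^2+\varsigma^2(\sigma)/K$. The third has norm at most $\beta R\le M/16$. Thus $M\le\sqrt W+M/16$, that is, $M\le\frac{16}{15}\sqrt W$.

A client is sampled with probability $\tau$, and two distinct clients with probability $p\le\tau^2$. Since the clients run independently,
\[
\E\|h\|_*^2=\frac\tau{S^2}\sum_j\E\|h_j^K\|_*^2+\frac p{S^2}\sum_{j\ne j'}\langle\E h_j^K,\E h_{j'}^K\rangle_*\le\frac{M^2}S+\|\E h\|_*^2,
\]
where we added the nonnegative diagonal terms to the last sum. By \eqref{eq:mean}, $\|\E h\|_*^2\le2\|\nabla f(w)\|^2+2\beta^2R^2$. Together with \eqref{eq:drift}, this gives
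\[
\E\|h\|_*^2+\frac{2\beta R^2}\gamma\le2\|\nabla f(w)\|^2+\Big(1+\frac1{128}+\frac18\Big)\frac{M^2}S\le2\|\nabla f(w)\|^2+\frac{4W}{3S}.
\]
By \eqref{eq:tau}, $\frac43\le2(1-\tau)$, so the right side is at most $2\kappa(1+B^2)\|\nabla f(w)\|_*^2+2V/S$. Finally, $2\kappa(1+B^2)\le1/(4\beta\gamma)$ because $\gamma\le\gamma_0$.
\end{proof}

\subsection{A common recursion}

\emph{Convex losses} ($\mu\ge0$). For any $x$, smoothness between $x$ and $w$ and convexity between $x$ and $w^*$ give
\begin{align}
\langle\nabla f_j(x),w-w^*\rangle&\ge f_j(w)-f_j(w^*)-\tfrac\beta2\|x-w\|^2+\tfrac\mu2\|x-w^*\|^2\notag\\
&\ge f_j(w)-f_j(w^*)-\beta\|x-w\|^2+\tfrac{\mu_\sigma}4\|w-w^*\|_{\A}^2.\label{eq:three}
\end{align}
The second line uses $\|x-w^*\|^2\ge\frac12\|w-w^*\|^2-\|x-w\|^2$ and $\mu\le\beta$. Expand the square using \eqref{eq:step}, and average \eqref{eq:three} over $x=w_j^i$ as in \eqref{eq:mean}:
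\begin{align*}
\E\|w^+-w^*\|_{\A}^2&=\|w-w^*\|_{\A}^2-2\gamma\langle\E h,w-w^*\rangle+\gamma^2\big(\E\|h\|_*^2+\E\|\xi\|_*^2\big)\\
&\le\Big(1-\frac{\mu_\sigma\gamma}2\Big)\|w-w^*\|_{\A}^2-2\gamma\big(f(w)-f(w^*)\big)+\gamma^2\Big(\E\|h\|_*^2+\frac{2\beta R^2}\gamma+\frac{d_\sigma}S\Big)\\
&\le\Big(1-\frac{\mu_\sigma\gamma}2\Big)\|w-w^*\|_{\A}^2-\gamma\big(f(w)-f(w^*)\big)+\frac{2\gamma^2(V+d_\sigma)}S.
\end{align*}
The last line is Lemma~\ref{lem:round}, combined with $\|\nabla f(w)\|^2\le2\beta(f(w)-f(w^*))$.

\emph{Non-convex losses.} Polarization and \eqref{eq:mean} give $2\langle\nabla f(w),\E h\rangle_*\ge\|\nabla f(w)\|_*^2-\beta^2R^2$. By smoothness of $f$ and Lemma~\ref{lem:round},
\begin{align*}
\E f(w^+)&\le f(w)-\frac\gamma2\|\nabla f(w)\|_*^2+\frac{\beta\gamma^2}2\Big(\E\|h\|_*^2+\frac{\beta R^2}\gamma+\frac{\tilde d_\sigma}S\Big)\\
&\le f(w)-\frac\gamma3\|\nabla f(w)\|_*^2+\frac{\beta\gamma^2(V+\tilde d_\sigma)}S.
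\end{align*}

Now take full expectations, and define $w^{T+1}$ by one further round used only in the analysis. Both inequalities take the form
\begin{equation}\label{eq:rec}
r_{t+1}+\gamma e_t\le(1-m\gamma)r_t+\gamma^2H\qquad(0\le t\le T),
\end{equation}
with the following nonnegative quantities:
\[
\begin{array}{lcccc}
\toprule
&r_t&e_t&m&H\\
\midrule
\text{convex}&\E\|w^t-w^*\|_{\A}^2&\E f(w^t)-f(w^*)&\mu_\sigma/2&2(V+d_\sigma)/S\\[2pt]
\text{non-convex}&3\big(\E f(w^t)-f(w^*)\big)&\E\|\nabla f(w^t)\|_*^2&0&3\beta(V+\tilde d_\sigma)/S\\
\bottomrule
\end{array}
\]

\subsection{Choice of the step size}

Let $q=1-m\gamma\in(0,1]$ and $Z=\sum_{t=0}^Tq^{-t}$. In the convex cases take $a_t=q^{-t}/Z$. The error $\mathcal E$ to be bounded is at most $Z^{-1}\sum_tq^{-t}e_t$, by Jensen's inequality in the convex cases and by the choice of output in the non-convex case. Multiplying \eqref{eq:rec} by $q^{-t}$ and telescoping gives
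\[
\mathcal E\le\frac{r_0}{\gamma Z}+\gamma H.
\]

If $m=0$, then $Z\ge T$, and $\gamma=\min\{\gamma_0,\sqrt{r_0/(HT)}\}$ gives
\[
\mathcal E\le2\sqrt{\frac{r_0H}T}+\frac{r_0}{\gamma_0T}.
\]

If $m>0$, then $q^T\le e^{-m\gamma T}\le(1+m\gamma T)^{-1}$, so
\[
\frac1{\gamma Z}\le\frac{mq^T}{1-q^T}\le\Big(\frac1{\gamma T}+m\Big)e^{-m\gamma T}.
\]
Note that $\ell=\log(e+m^2r_0T/H)\ge1$, and take $\gamma=\min\{\gamma_0,\ell/(mT)\}$. Then $\gamma H\le\ell H/(mT)$. If $\gamma=\ell/(mT)$, we also have $r_0/(\gamma Z)\le2mr_0e^{-\ell}\le2H/(mT)$. For either value of $\gamma$, therefore,
\[
\mathcal E\le\frac{3\ell H}{mT}+r_0\Big(\frac1{\gamma_0T}+m\Big)e^{-m\gamma_0T}.
\]

Set $\eta_l=\gamma/(\eta_gK)$. Substituting $r_0$, $m$ and $H$ from the table, together with $\frac1{ST}=\frac{C_0L^2\log(1/\delta)}{\varepsilon^2N^2}$, gives the three bounds of Theorem~\ref{thm:main}.\qed

\end{document}
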